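# Proving KDS Consistency with Random Euler Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof that the kernel deviation from stationarity (KDS) of Lorch, Krause, and Schölkopf vanishes exactly when a target distribution is stationary for a stochastic differential equation (SDE) with bounded Lipschitz coefficients. In place of Sobolev spaces and cores of generators, we use an explicit Euler step of random length that preserves a smoothed version of the target exactly. Comparing this step with the SDE takes one application of Itô's formula. The proof covers the full Matérn range of the original theorem as well as the Gaussian kernel, and it needs neither nondegenerate noise nor a density.

## 1 Introduction

Many dynamical systems can be observed only at equilibrium. Fitting a model to such data calls for a criterion that decides whether a distribution $\mu$ is stationary for the SDE

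$$
\mathrm dx_t=f(x_t)\,\mathrm dt+\sigma(x_t)\,\mathrm dW_t . \tag{1}
$$

Lorch et al. (2024) introduced the KDS for this purpose. Their main result, Theorem 3, establishes its *consistency*: a density $\mu$ is stationary if and only if the KDS is zero. It assumes a Matérn kernel of smoothness $\nu>2$ and bounded $f,\sigma$ with $\sigma\sigma^\top$ positive definite. Lipschitz continuity of $f$ and $\sigma$ is a standing assumption of their paper.

The difficulty is that the KDS is an infinitesimal quantity, whereas stationarity concerns all times. The original proof crosses this gap with two results of Ethier and Kurtz (1986): $C_c^\infty$ is a core for the generator, and stationarity can be tested on a core. To connect the core to the kernel, it constructs a Riesz representer, identifies the Matérn function space with a Sobolev space, and uses the density of $C_c^\infty$ in that space.

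In this work, we replace all five ingredients by direct calculations. The resulting proof has three features:

**Elementary tools.** Beyond existence, uniqueness, and the Markov property for (1), we use only Itô's formula, characteristic functions, and the spectral density of the kernel. The passage from the infinitesimal condition to stationarity is proved in full, without semigroup theory, PDE estimates, or compactness arguments.

**Exact identities.** Our Euler step preserves the smoothed target without discretization error, so there are no Taylor remainders to control. The comparison with the SDE reduces to one scalar recursion.

**Fewer assumptions.** The argument never uses that $\sigma\sigma^\top$ is invertible or that $\mu$ has a density. Of the kernel, it requires only a positive spectral density with a finite fourth moment.

Section 2 fixes the setting. Section 3 presents two lemmas and the theorem, and Section 4 discusses earlier work. Appendix A contains the complete proofs.

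## 2 Background

We write $\|\cdot\|$ for the Euclidean norm of vectors and the Frobenius norm of matrices. The plane wave of frequency $\omega\in\mathbb R^d$ is $e_\omega(x):=e^{\mathrm i\omega\cdot x}$. A distribution $\mu$ has the characteristic function $\hat\mu(\omega):=\mathbb E_{x\sim\mu}[e_\omega(x)]$, and $*$ denotes convolution.

**Diffusions.** Throughout, $f:\mathbb R^d\to\mathbb R^d$ and $\sigma:\mathbb R^d\to\mathbb R^{d\times b}$ are bounded and $\ell$-Lipschitz, and $\mu$ is a probability distribution on $\mathbb R^d$. Let $\{x_t\}$ be the unique strong solution of (1) with $x_0\sim\mu$ independent of the Brownian motion. It is a time-homogeneous Markov process (Øksendal, 2003, Chapters 5 and 7). We call $\mu$ *stationary* if $x_t\sim\mu$ for all $t\ge0$. The differential operator of (1) is

$$
\mathcal Lh:=f\cdot\nabla h+\tfrac12\operatorname{tr}\big(\sigma\sigma^\top\nabla\nabla h\big),
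$$

and a subscript on $\mathcal L$ names the variable on which it acts. For plane waves, differentiation gives

$$
\mathcal Le_\omega(x)=\psi(x,\omega)\,e_\omega(x),
\qquad
\psi(x,\omega):=\mathrm i\,\omega\cdot f(x)-\tfrac12\|\sigma(x)^\top\omega\|^2. \tag{2}
$$

**Kernels.** We consider kernels with an even spectral density $\rho$ such that

$$
k(x,x')=\int e_\omega(x)\,\overline{e_\omega(x')}\,\rho(\omega)\,\mathrm d\omega,
\qquad \rho>0,
\qquad \int(1+\|\omega\|^4)\,\rho(\omega)\,\mathrm d\omega<\infty. \tag{3}
$$

The Matérn kernel $k_{\nu,\gamma}$ has $\rho(\omega)\propto(2\nu/\gamma^2+\|\omega\|^2)^{-\nu-d/2}$ (Rasmussen and Williams, 2006, Equation 4.15), so it satisfies (3) precisely when $\nu>2$. The Gaussian kernel satisfies (3) with $\rho(\omega)\propto\exp(-\gamma^2\|\omega\|^2/2)$.

**The kernel deviation from stationarity.** Let $\mathcal F$ be the unit ball of the reproducing kernel Hilbert space (RKHS) of $k$. Lorch et al. (2024) define

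$$
\mathrm{KDS}(\mathcal L,\mu;\mathcal F):=\mathbb E_{x\sim\mu}\Big[\mathcal L_x\,\mathbb E_{x'\sim\mu}\big[\mathcal L_{x'}k(x,x')\big]\Big]. \tag{4}
$$

This quantity is also the square of $\sup_{h\in\mathcal F}\mathbb E_{x\sim\mu}[\mathcal Lh(x)]$. Our proof does not need that form, but Appendix B derives it for completeness.

## 3 From a Vanishing KDS to Stationarity

How can the single equation $\mathrm{KDS}=0$ control the diffusion at all times? We first rewrite it as an identity for plane waves. We then use that identity to build a Markov chain whose distribution never changes and whose paths stay close to those of (1).

### 3.1 Testing with Plane Waves

The deviation from stationarity at frequency $\omega$ is

$$
\Psi(\omega):=\mathbb E_{x\sim\mu}[\mathcal Le_\omega(x)]=\mathbb E_{x\sim\mu}[\psi(x,\omega)\,e_\omega(x)].
$$

Substituting (3) into (4) shows that the kernel only weights these deviations:

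**Lemma 1.** *If $k$ satisfies (3), then*

$$
\mathrm{KDS}(\mathcal L,\mu;\mathcal F)=\int|\Psi(\omega)|^2\rho(\omega)\,\mathrm d\omega .
$$

*In particular, the KDS is zero if and only if $\Psi\equiv0$.*

The kernel plays no further role in the argument.

### 3.2 An Euler Step That Preserves the Smoothed Target

For $\epsilon>0$, we smooth the target with the probability density

$$
p(y):=\prod_{j=1}^d\frac1{\pi\epsilon\cosh(y_j/\epsilon)},
\qquad
m:=\int\|y\|^2p(y)\,\mathrm dy .
$$

By scaling, $m$ is a constant multiple of $\epsilon^2$. Consider an Euler step that starts at $y$ but evaluates the coefficients at a second point $z$:

$$
y_s:=y+f(z)\,s+\sigma(z)\,W_s . \tag{5}
$$

We stop this step at an exponential time $T$ with mean $\tau$, where $T$, $\{W_s\}$, and the pair $(z,y)$ are independent.

The step multiplies the conditional characteristic function given $z$ by $1/(1-\tau\psi(z,\omega))$. By (2), the operator $1-\tau\mathcal L$ produces the reciprocal factor. We can therefore cancel the step in advance by drawing its starting point from

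$$
q(y\mid z):=p(y-z)-\tau\,\mathcal L_z\,p(y-z). \tag{6}
$$

When $\Psi\equiv0$, the correction in (6) averages to zero over $z\sim\mu$, so the distributions before and after the step agree:

**Lemma 2.** *Suppose that $\Psi\equiv0$, and fix $\epsilon>0$. For all sufficiently small $\tau>0$, the function $q(\cdot\mid z)$ is a positive probability density for every $z$. If $z\sim\mu$ and $y\sim q(\cdot\mid z)$, then*

$$
y\sim\mu*p,\qquad y_T\sim\mu*p,\qquad \mathbb E\|y_T-z\|^2=m .
$$

**Example.** For $d=b=1$ and $\theta:=\tanh((y-z)/\epsilon)$, the density (6) is

$$
q(y\mid z)=p(y-z)\Big[1-\frac{\tau f(z)}{\epsilon}\,\theta-\frac{\tau\sigma(z)^2}{2\epsilon^2}\,(2\theta^2-1)\Big].
$$

The first correction moves mass against the drift, and the second moves it from the tails to the center. Since $|\theta|\le1$, the bracket is positive for small $\tau$. This explains our choice of $p$. With Gaussian smoothing, the bracket would become negative in the tails whenever $\sigma(z)\ne0$.

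### 3.3 Consistency

We now repeat the step, each time redrawing $z$ given the current position by Bayes' rule. Every state of this chain has the law $\mu*p$. Since $z$ is close to the position of the chain, driving (1) and (5) with the same Brownian motion keeps the two processes close. This yields the theorem:

**Theorem 3.** *Let $f,\sigma$ be bounded and Lipschitz, and let $\mu$ be a probability distribution on $\mathbb R^d$. Let $k$ be a Matérn kernel with $\nu>2$, or any other kernel satisfying (3). Then $\mu$ is stationary for (1) if and only if*

$$
\mathrm{KDS}(\mathcal L,\mu;\mathcal F)=0 .
$$

Specifically, after $n$ steps of mean length $t/n$, the mean squared distance between the chain and the diffusion is at most $2m(1-Kt/n)^{-n}$, where $K$ depends only on $\ell$. Taking $n\to\infty$ and then $\epsilon\to0$ gives $x_t\sim\mu$. The converse follows from Itô's formula for $e_\omega$.

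Theorem 3 of Lorch et al. (2024) is the case in which $k$ is Matérn, $\mu$ has a density, and $\sigma\sigma^\top$ is positive definite. As in their result, $\mu$ need not have any moments.

## 4 Related Work

**Kernel discrepancies.** The KDS and its consistency theorem are due to Lorch et al. (2024). Bleile et al. (2026) show that a first-order variant characterizes reversible diffusions, and they rely on the same core theorem. Spectral formulas like Lemma 1 are known for the maximum mean discrepancy (Sriperumbudur et al., 2010) and for kernel Stein discrepancies (Wynne et al., 2022), where they likewise serve to separate distributions. Lemma 1 applies that calculation to (4). The condition $\Psi\equiv0$ is the criterion of Behme and Schnurr (2015). Their Theorem 3.3 proves that it is necessary for stationarity, which is our easy direction. Their converse, Theorem 4.1, concludes only that $\mathbb E_{x\sim\mu}[\mathcal Lh(x)]=0$ for $h\in C_c^\infty$, a property called infinitesimal invariance.

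**From infinitesimal invariance to stationarity.** This implication is known for bounded Lipschitz coefficients, including degenerate ones, so our contribution is the proof. One approach goes through cores (Ethier and Kurtz, 1986; Da Prato and Röckner, 2010). The approach closest to ours is the theorem of Echeverría (1982), which treats far more general operators. Its proof in Ethier and Kurtz (1986, Chapter 4, Theorem 9.17) also builds a stationary chain from $1-\tau\mathcal L$, and we borrow that idea. There, the transition kernel is obtained by extending a positive functional and representing it by a measure. One then needs tightness on path space and uniqueness for the martingale problem. Smoothing the target lets us write the transition down in (5) and (6) and bound its distance to the SDE directly. We are not aware of an earlier use of this construction.

A third approach combines the superposition principle (Figalli, 2008; Trevisan, 2016) with pathwise uniqueness (Röckner and Zhang, 2010). Proofs of that principle also smooth the measure. They average the coefficients over $z$ given $y$, whereas we sample $z$.

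**Simulation and coupling.** Exponential time steps are an established numerical device (Jansons and Lythe, 2000; Latz, 2024). Redrawing an auxiliary variable from its conditional law is the data augmentation step of Tanner and Wong (1987). Comparing two processes under a shared Brownian motion is the classical way to prove stability of Lipschitz SDEs.

## 5 Conclusion

We proved the consistency of the KDS with two Fourier calculations and one mean-square estimate. The proof gives the condition $\mathrm{KDS}=0$ a concrete meaning: it makes an explicit Euler chain preserve the smoothed target. Like the original theorem, our result assumes bounded coefficients, which is what keeps (6) positive for a single value of $\tau$. Whether a state-dependent step length gives an equally short proof for unbounded drifts is a question for future work.

## A Proofs

### A.1 Proof of Lemma 1

Since $f$ and $\sigma$ are bounded, $|\psi(x,\omega)|$ and $|\Psi(\omega)|$ are at most a constant times $1+\|\omega\|^2$. So are the derivatives of $e_\omega$ up to order two. The moment condition in (3) therefore lets us move both operators and both expectations in (4) inside the integral over $\omega$. The inner pair gives

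$$
\mathbb E_{x'\sim\mu}\big[\mathcal L_{x'}k(x,x')\big]=\int e_\omega(x)\,\overline{\Psi(\omega)}\,\rho(\omega)\,\mathrm d\omega,
$$

and the outer pair replaces $e_\omega(x)$ by $\Psi(\omega)$. This proves the formula. The last claim follows because $\rho>0$ and $\Psi$ is continuous by dominated convergence. ∎

### A.2 Proof of Lemma 2

The function $g=1/\cosh$ satisfies $g'=-g\tanh$ and $g''=g\,(2\tanh^2-1)$, so $|g'|\le g$ and $|g''|\le g$. Hence $|\partial_ip|\le p/\epsilon$ and $|\partial_i\partial_jp|\le p/\epsilon^2$. As $f$ and $\sigma$ are bounded, there is a constant $c_\epsilon>0$ with

$$
|\mathcal L_z\,p(y-z)|\le c_\epsilon\,p(y-z)\qquad\text{for all }y,z .
$$

Thus $q>0$ whenever $\tau<1/c_\epsilon$. The same derivative bounds justify differentiating $\int e_\omega(y)\,p(y-z)\,\mathrm dy=e_\omega(z)\hat p(\omega)$ twice under the integral. By (2), we obtain

$$
\int e_\omega(y)\,q(y\mid z)\,\mathrm dy=\big(1-\tau\psi(z,\omega)\big)\,e_\omega(z)\,\hat p(\omega). \tag{7}
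$$

Setting $\omega=0$ shows that $q(\cdot\mid z)$ integrates to one. Averaging (7) over $z\sim\mu$ gives

$$
\mathbb E[e_\omega(y)]=\big(\hat\mu(\omega)-\tau\Psi(\omega)\big)\hat p(\omega)=\hat\mu(\omega)\hat p(\omega),
$$

so $y\sim\mu*p$.

Given $(z,y,T)$, the increment $y_T-y$ is Gaussian with characteristic function $e^{T\psi(z,\omega)}$. Since $\operatorname{Re}\psi\le0$, averaging over $T$ yields

$$
\mathbb E[e_\omega(y_T)\mid z,y]=\frac{e_\omega(y)}{1-\tau\psi(z,\omega)} .
$$

Together with (7), this gives $\mathbb E[e_\omega(y_T)\mid z]=e_\omega(z)\hat p(\omega)$. Hence $y_T-z$ has the density $p$ and is independent of $z$, which proves the two remaining claims. ∎

### A.3 Proof of Theorem 3

By Lemma 1, it suffices to show that $\mu$ is stationary if and only if $\Psi\equiv0$.

**(⇒)** Let $\mu$ be stationary. The stochastic integral in Itô's formula for $e_\omega(x_t)$ has a bounded integrand and hence mean zero. Therefore

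$$
0=\mathbb E[e_\omega(x_1)]-\mathbb E[e_\omega(x_0)]=\int_0^1\mathbb E[\mathcal Le_\omega(x_s)]\,\mathrm ds=\Psi(\omega).
$$

**(⇐)** Let $\Psi\equiv0$, and set $K:=3\ell+2\ell^2$. The Lipschitz bounds and $\|u-z\|\le\|u-y\|+\|y-z\|$ give, for all $u,y,z\in\mathbb R^d$,

$$
2(u-y)\cdot\big(f(u)-f(z)\big)+\|\sigma(u)-\sigma(z)\|^2\le K\big(\|u-y\|^2+\|y-z\|^2\big). \tag{8}
$$

Fix $t,\epsilon>0$. Let $\tau:=t/n$, with $n$ so large that Lemma 2 applies and $K\tau<1$. Let $S_j$ be a sum of $j$ independent exponential variables of mean $\tau$, independent of $\{x_s\}$. We claim that for every $j\ge0$ there is a pair of random vectors $(u,y)$ such that

$$
u\overset{\mathrm d}{=}x_{S_j},\qquad y\sim\mu*p,\qquad \mathbb E\|u-y\|^2+m\le2m\,(1-K\tau)^{-j}. \tag{9}
$$

For $j=0$, take $u\sim\mu$ and obtain $y$ by adding independent noise with density $p$.

Suppose that $(u,y)$ satisfies (9) for $j$. Given $(u,y)$, draw $z$ from the distribution proportional to $q(y\mid z)\,\mu(\mathrm dz)$. Since $y\sim\mu*p$, Bayes' rule shows that $(z,y)$ has the joint law in Lemma 2. Draw a fresh Brownian motion and a fresh exponential time $T$ of mean $\tau$, independent of each other and of $(u,y,z)$. Using this Brownian motion for both, let $\{u_s\}$ solve (1) from $u_0=u$ and define $\{y_s\}$ by (5). Then $u_T\overset{\mathrm d}{=}x_{S_{j+1}}$ by the Markov property, and $y_T\sim\mu*p$ by Lemma 2.

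It remains to bound their distance. Because the coefficients are bounded, $D(s):=\mathbb E\|u_s-y_s\|^2$ is at most a constant times $1+s^2$. Thus $D':=\mathbb E\|u_T-y_T\|^2=\mathbb E[D(T)]$ is finite, and the stochastic integral in Itô's formula for $\|u_s-y_s\|^2$ has mean zero. That formula and (8) give

$$
D(s)\le D(0)+K\int_0^s\big(D(r)+\mathbb E\|y_r-z\|^2\big)\,\mathrm dr .
$$

Every measurable $G\ge0$ satisfies $\mathbb E\int_0^TG(r)\,\mathrm dr=\int_0^\infty e^{-r/\tau}G(r)\,\mathrm dr=\tau\,\mathbb E[G(T)]$. Averaging the inequality over $s=T$ and using $\mathbb E\|y_T-z\|^2=m$ from Lemma 2, we find

$$
D'\le D(0)+K\tau\,(D'+m),
\qquad\text{that is,}\qquad
D'+m\le\frac{D(0)+m}{1-K\tau}.
$$

Hence $(u_T,y_T)$ satisfies (9) for $j+1$, which completes the induction.

Since $e_\omega$ is $\|\omega\|$-Lipschitz, (9) with $j=n$ implies

$$
\big|\mathbb E[e_\omega(x_{S_n})]-\hat\mu(\omega)\hat p(\omega)\big|^2\le2m\,\|\omega\|^2\,(1-Kt/n)^{-n}.
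$$

The time $S_n$ has mean $t$ and variance $t^2/n$, and $s\mapsto\mathbb E[e_\omega(x_s)]$ is bounded and continuous. Letting $n\to\infty$ therefore gives

$$
\big|\mathbb E[e_\omega(x_t)]-\hat\mu(\omega)\hat p(\omega)\big|^2\le2m\,\|\omega\|^2e^{Kt}.
$$

As $\epsilon\to0$, we have $m\to0$ and $\hat p(\omega)\to1$. Thus $\mathbb E[e_\omega(x_t)]=\hat\mu(\omega)$ for every $\omega$, and so $x_t\sim\mu$. ∎

## B Additional Details on the Supremum Form of the KDS

We verify that Theorem 3 is unchanged if the KDS is defined through the supremum over $\mathcal F$. We use the following description of an RKHS (Steinwart and Christmann, 2008, Theorem 4.21). If $k(x,x')=\langle\Phi(x),\Phi(x')\rangle_V$ for a map $\Phi$ into a real Hilbert space $V$, then $\mathcal F$ consists of the functions $h_v=\langle\Phi(\cdot),v\rangle_V$ with $\|v\|_V\le1$.

By (3), we may take $V$ to be the complex-valued functions in $L^2(\rho)$, with the real inner product $\langle v,w\rangle_V=\operatorname{Re}\int v\,\overline w\,\rho\,\mathrm d\omega$, and set $\Phi(x)(\omega)=e_\omega(x)$. The function $(1+\|\omega\|^2)\,|v|\,\rho$ is integrable by the Cauchy–Schwarz inequality. Differentiating under the integral and applying Fubini's theorem thus gives $\mathbb E_{x\sim\mu}[\mathcal Lh_v(x)]=\langle\Psi,v\rangle_V$. By Lemma 1,

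$$
\sup_{h\in\mathcal F}\mathbb E_{x\sim\mu}[\mathcal Lh(x)]=\|\Psi\|_V=\sqrt{\mathrm{KDS}(\mathcal L,\mu;\mathcal F)} .
$$

∎
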